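\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\providecommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Proj}{Proj}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{A Short Proof of Boundedness for Projection-Based Adaptive Control
of Scalar Plants with a Class of Unmodeled Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Hussain, Matsutani, Annaswamy,
and Lavretsky on adaptive control of a scalar plant with projection and stable
linear unmodeled dynamics. If the loop is asymptotically stable when the
parameter is frozen at its lower projection bound, then all signals are bounded
for every bounded reference input and every initial condition with the
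parameter within its bounds. The proof uses one Lyapunov function, which is
quadratic in the state and linear in the parameter.
\end{abstract}

\section{Introduction}
Rohrs et al.\ \cite{Rohrs} showed that fast, well-damped unmodeled dynamics can
destabilize a standard adaptive controller, and many robust modifications were
developed in response (see \cite{NA}, \cite{IT}, and \cite{NKY}). For a scalar
plant and a bounded reference input, Hussain et al.\ \cite{HMAL} showed that
projection alone gives global boundedness, provided that the loop frozen at the
lower projection bound is asymptotically stable. Their proof, whose method comes
from \cite{MAL}, follows the trajectory through four phases and estimates the
time it takes to reach a thin layer at that bound (see \cite{Thesis} and
\cite{Delay} for later work in this line). In this paper, we prove the theorem
of \cite{HMAL}, with no further hypotheses, by adding two differential
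inequalities. The argument needs no layers, phases, or crossing times, and it
yields an explicit bound on the whole state.

The idea of viewing the adaptive system as a perturbation of the frozen loop is
taken from \cite{MAL} and \cite{HMAL}. Using a bounded gain to bound the energy
of the signal that drives it is classical in adaptive stabilization \cite{BW},
\cite{Morse}, and adding storage functions so that cross terms cancel goes back
to \cite{Willems}. The contribution here is Proposition~\ref{prop:1}, which
shows that the projected adaptive law supplies exactly the term needed for such
a cancellation.

\section{The Problem Statement: Scalar Plant}
The setting is that of \cite{HMAL}. For $t\ge t_a$, the plant, the unmodeled
dynamics, and the reference model are
\begin{align}
\dot x_p &= a_p x_p+v, \label{eq:plant}\\
\dot x_\eta &= A_\eta x_\eta+b_\eta u, \qquad v=c_\eta^T x_\eta,
   \label{eq:eta}\\
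\dot x_m &= a_m x_m+r. \label{eq:model}
\end{align}
Here $|a_p|\le\bar a$, the matrix $A_\eta\in\mathbb{R}^{n\times n}$ is Hurwitz,
$a_m<0$, and $r$ is piecewise continuous with $|r(t)|\le r_{max}$. Variation of
constants in \eqref{eq:model} gives
\begin{equation}\label{eq:xm}
|x_m(t)|\le \bar x_m\triangleq\max\{|x_m(t_a)|,\ r_{max}/|a_m|\}.
\end{equation}
With $e=x_p-x_m$ and $\gamma>0$, the controller is
\begin{equation}\label{eq:law}
u=\theta x_p+r,\qquad \dot\theta=\gamma\Proj(\theta,-x_p e),
\end{equation}
where\footnote{In \cite{HMAL}, the first case of \eqref{eq:proj} is written for
$\theta_{max}'<|\theta|\le\theta_{max}$. The two definitions coincide on
$\Omega_1$, where the solutions considered in \cite{HMAL} lie. Outside
$\Omega_1$ we use the continuous form in \cite{LGA}, on which \cite{HMAL} relies
for the invariance of $\Omega_1$.}
\begin{equation}\label{eq:proj}
\Proj(\theta,y)=
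\begin{cases}
\dfrac{\theta_{max}^2-\theta^2}{\theta_{max}^2-\theta_{max}^{\prime 2}}\,y
   & |\theta|>\theta_{max}',\ y\theta>0,\\[2ex]
y & \text{otherwise,}
\end{cases}
\end{equation}
and $\theta_{max}>\theta_{max}'>\bar a+|a_m|$. We write
$\Omega_1=[-\theta_{max},\theta_{max}]$, and $L=2\theta_{max}$ for its length.

The map $\Proj$ is locally Lipschitz. Hence each initial condition determines a
unique maximal solution, which is defined for all $t\ge t_a$ if it remains
bounded. Differential relations below hold wherever $r$ is continuous. The next
lemma is standard \cite{LGA}, and we include its proof.

\begin{lem}\label{lem:1}
If $\theta(t_a)\in\Omega_1$, then $\theta(t)\in\Omega_1$ for as long as the
solution exists.
\end{lem}
\begin{proof}
For $|\theta|>\theta_{max}$, both cases of \eqref{eq:proj} give
$\theta\Proj(\theta,y)\le0$. So $\theta^2$ is nonincreasing on any time interval
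on which it exceeds $\theta_{max}^2$, and it cannot rise above that value.
\end{proof}

\section{Choice of Projection Parameters}
We measure the parameter from its lower bound by setting
\[
\xi=\theta+\theta_{max},
\]
so that $\theta\in\Omega_1$ means $0\le\xi\le L$. With
$\bar x=[x_p\ \ x_\eta^T]^T$, equations \eqref{eq:plant}, \eqref{eq:eta}, and
\eqref{eq:law} give
\begin{equation}\label{eq:loop}
\dot{\bar x}=\bar A\bar x+\bar b\,(\xi x_p+r),
\end{equation}
where
\[
\bar A=\begin{bmatrix}a_p&c_\eta^T\\-\theta_{max}b_\eta&A_\eta\end{bmatrix},
\qquad
\bar b=\begin{bmatrix}0\\ b_\eta\end{bmatrix}.
\]
Write $c_\eta^T(sI-A_\eta)^{-1}b_\eta=p_\eta(s)/q_\eta(s)$ with
$q_\eta(s)=\det(sI-A_\eta)$. By the Schur complement formula, the characteristic
polynomial of $\bar A$ is
\[
q_c(s)=(s-a_p)q_\eta(s)+\theta_{max}\,p_\eta(s).
\]

\begin{defn}[\cite{HMAL}]\label{def:1}
The class $S_\eta(\bar a,\theta_{max})$ consists of the triples
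$(c_\eta,A_\eta,b_\eta)$ for which $q_c$ is a Hurwitz polynomial whenever
$|a_p|\le\bar a$.
\end{defn}

Cancelling common factors of $p_\eta$ and $q_\eta$ does not change this class,
because $q_\eta$ is Hurwitz. Theorem~1 of \cite{HMAL} is stated for a class
$S_\eta(\bar a,\theta_{max},\xi_0)\subseteq S_\eta(\bar a,\theta_{max})$, whose
definition also asks that an auxiliary layer width $\xi_0$ be small. That width
does not enter the controller, and we have no use for it.

For a triple in $S_\eta(\bar a,\theta_{max})$, the matrix $\bar A$ is Hurwitz.
Let $P=P^T>0$ solve $\bar A^TP+P\bar A=-2I$, and put
\[
V=\bar x^TP\bar x,\qquad \beta=\norm{P\bar b},\qquad
\lambda=\lambda_{max}(P),
\]
where the norm is Euclidean. Along \eqref{eq:loop},
\begin{align}
\dot V&=-2\norm{\bar x}^2+2\bar x^TP\bar b\,(\xi x_p+r)\nonumber\\
&\le-\norm{\bar x}^2+\beta^2(\xi x_p+r)^2\nonumber\\
&\le-\norm{\bar x}^2+2\beta^2(\xi x_p)^2+2\beta^2r^2.\label{eq:Vdot}
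\end{align}

\section{Main Result}
\begin{thm}\label{thm:1}
Let $|a_p|\le\bar a$, $|r(t)|\le r_{max}$, and
$(c_\eta,A_\eta,b_\eta)\in S_\eta(\bar a,\theta_{max})$. For every
$\theta(t_a)\in\Omega_1$ and all $x_p(t_a)$, $x_\eta(t_a)$, $x_m(t_a)$, the
solution of \eqref{eq:plant}--\eqref{eq:proj} exists for all $t\ge t_a$, and all
of its signals are bounded. Specifically, $\theta(t)\in\Omega_1$ and
\begin{equation}\label{eq:bound}
V(t)\le V(t_a)\exp\Big(-\frac{t-t_a}{\lambda}\Big)+M,
\end{equation}
where
\[
M=\frac{4\beta^2L^3}{\gamma}
  +2\lambda\beta^2\big(r_{max}^2+L^2\bar x_m^2\big).
\]
\end{thm}

The only term in \eqref{eq:Vdot} that obstructs boundedness is
$2\beta^2(\xi x_p)^2$. In Step~I we show that $(\xi x_p)^2$ appears with the
opposite sign in an upper bound for $\dot\xi$. In Step~II we cancel the two
terms.

\subsection{Step I: The Adaptive Law}
\begin{prop}\label{prop:1}
Whenever $\theta\in\Omega_1$,
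\begin{equation}\label{eq:xidot}
\dot\xi\le\frac{\gamma}{2}\Big(x_m^2-\frac{(\xi x_p)^2}{L^2}\Big).
\end{equation}
\end{prop}
\begin{proof}
Let $y=-x_pe$. We claim that $\Proj(\theta,y)\le\mu y$ for some
$\mu\in[\xi/L,1]$. The fraction in the first case of \eqref{eq:proj} is at most
$1$, so $\mu=1$ works unless $y<0$ and $\theta<-\theta_{max}'$. In that case we
take $\mu$ to be the fraction itself, which satisfies
\[
\mu=\frac{\xi}{\theta_{max}-\theta_{max}'}\cdot
    \frac{\theta_{max}-\theta}{\theta_{max}+\theta_{max}'}
   \ge\frac{\xi}{L}\cdot 1.
\]
This proves the claim. Since $y=x_px_m-x_p^2\le\frac12(x_m^2-x_p^2)$, we obtain
\[
\dot\xi\le\gamma\mu y\le\frac{\gamma}{2}\big(\mu x_m^2-\mu x_p^2\big).
\]
Now \eqref{eq:xidot} follows from $1\ge\mu\ge\xi/L\ge(\xi/L)^2$.
\end{proof}

\subsection{Step II: The Lyapunov Function}
\begin{proof}[Proof of Theorem \ref{thm:1}]
By Lemma~\ref{lem:1}, $0\le\xi\le L$ on the maximal interval of existence.
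Define
\[
W=V+K\xi,\qquad K=\frac{4\beta^2L^2}{\gamma},
\]
so that $V\le W\le V+KL$. When $K$ times \eqref{eq:xidot} is added to
\eqref{eq:Vdot}, the terms in $(\xi x_p)^2$ cancel, leaving
\[
\dot W\le-\norm{\bar x}^2+2\beta^2\big(r^2+L^2x_m^2\big).
\]
Since $\norm{\bar x}^2\ge V/\lambda\ge(W-KL)/\lambda$, this and \eqref{eq:xm}
give
\[
\dot W\le-(W-M)/\lambda.
\]
Thus $(W-M)\exp(t/\lambda)$ is nonincreasing. As $V\le W$ and
$W(t_a)-M\le V(t_a)$, the estimate \eqref{eq:bound} follows. Because $P>0$, the
state $\bar x$ is bounded, as are $\theta$ and $x_m$. The solution therefore
exists for all $t\ge t_a$, and $e$, $u$, and $v$ are bounded as well.
\end{proof}

\begin{rem}\label{rem:1}
The proof uses the Hurwitz property of $q_c$ only for the actual value of $a_p$.
It uses the reference model only through a bound on $|x_m|$, and it needs no
condition on $\theta_{max}'$ beyond $0<\theta_{max}'<\theta_{max}$.
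\end{rem}

\begin{rem}\label{rem:2}
The conclusion fails if $q_c$ has a root with positive real part. Take
$r\equiv0$, $x_m(t_a)=0$, and $\theta(t_a)=-\theta_{max}$. Since
$\Proj(-\theta_{max},-x_p^2)=0$, the parameter stays at $-\theta_{max}$. Then
$\dot{\bar x}=\bar A\bar x$, which has unbounded solutions.
\end{rem}

\begin{rem}
The estimate \eqref{eq:bound} involves $x_\eta(t_a)$, while the bound in
\cite[eq.~(95)]{HMAL} does not. The difference comes from
\cite[eq.~(46)]{HMAL}, which estimates $v-u$ by the current value of $|e|$,
although $v(t_a)=c_\eta^Tx_\eta(t_a)$ may be arbitrarily large. No estimate of
that kind is used above.
\end{rem}

\section{Numerical Example}
We apply the result to the example of \cite{Rohrs}, in the form studied in
\cite{HMAL}:
\begin{gather*}
\dot x_p=-x_p+2v,\qquad v=\frac{229}{s^2+30s+229}[u],\\
\dot x_m=-3x_m+3r,\qquad u=\theta x_p+1.5r,
\end{gather*}
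with $\theta$ adjusted as in \eqref{eq:law} and the unmodeled dynamics realized
minimally. Absorbing the factor $2$ into $c_\eta$ and the factor $1.5$ into $r$
puts the loop in the form \eqref{eq:loop}, with $x_m$ still bounded and
\[
q_c(s)=s^3+31s^2+259s+229+458\,\theta_{max}.
\]
By the Routh--Hurwitz criterion, this polynomial is Hurwitz for a positive
$\theta_{max}$ exactly when $229+458\,\theta_{max}<31\cdot259$, that is, when
\[
\theta_{max}<3900/229\approx17.03.
\]
For any such $\theta_{max}$, Theorem~\ref{thm:1} and Remark~\ref{rem:1} show
that all signals are bounded for every $\gamma>0$, every
$\theta_{max}'\in(0,\theta_{max})$, every bounded $r$, and every initial
condition with $|\theta(t_a)|\le\theta_{max}$. This covers the value
$\theta_{max}=16.7$ simulated in \cite{HMAL}, and the layer width
$\xi_0=4.57\cdot10^{-8}$ computed there is not needed. If
$\theta_{max}>3900/229$, then $q_c$ has roots with positive real part, and
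Remark~\ref{rem:2} gives unbounded solutions.

\section{Summary}
We have reproved the boundedness theorem of \cite{HMAL} for a scalar plant with
a bounded reference input, assuming that the loop frozen at the lower projection
bound is asymptotically stable and that the parameter starts within its bounds.
The signal $\xi x_p$ that perturbs the frozen loop also drives the parameter
toward that bound. Adding a multiple of $\xi$ to the Lyapunov function of the
frozen loop therefore cancels the perturbation and gives a global bound.

\end{document}
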